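\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\gate}{s_{\mathrm{gate}}}
\newcommand{\trig}{s_{\mathrm{trig}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{In a KL Trust Region, Exact Policy Improvement\\
Can Be Exponentially Faster than Its Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region policy optimization usually maximizes a single-step surrogate of the return. Convex-Concave Reinforcement Learning (CCRL) widens this surrogate to a window of $k$ importance ratios, and the objective becomes exact when $k$ equals the horizon $H$. We ask how many policy updates exactness can save. We consider tabular finite-horizon MDPs, exact expectations, and a uniform initial policy. In a trajectory-level forward-KL trust region of radius $\delta$, the exact objective shrinks the optimality gap by a factor $\varepsilon$ within $\lceil\sqrt{H\log|\cA|\log(1/\varepsilon)/\delta}\,\rceil$ updates on every MDP. No method that moves through Markov policies in this trust region has a better worst-case dependence on $H/\delta$. Every truncation loses the guarantee. For each $k<H$, $w\ge1$ and $\delta\le H/2$, we construct a two-action MDP with $w+O(H)$ states on which the $k$-step objective stays $\Omega(\min\{\delta,1\})$-suboptimal for $w\,2^{H-k-2}$ updates, even when every inner problem is solved globally. The construction also shows that softmax TRPO, with exact natural gradients and its KL line search, can need $2^{\Omega(H)}$ updates to reach constant accuracy on an MDP with $O(H)$ states.
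\end{abstract}

\section{Introduction}
\label{sec:intro}

On-policy reinforcement learning (RL) gathers new experience after each change of policy, so the number of updates is a basic measure of its cost. A widely used rule for sizing these updates is to go as far as a Kullback--Leibler (KL) budget allows \citep{schulman2015trpo,abdolmaleki2018mpo}. The quantity maximized within that budget is normally the single-step surrogate of \citet{kakade2002cpi}, which ignores how a change at one decision alters the value of a change at another.

\citet{deshmukh2026ccrl} propose to keep those interactions. Their CCRL objective multiplies importance ratios over a window of $k$ decisions, giving the usual surrogate at $k=1$ and the true improvement at $k=H$. Their experiments suggest that long windows save updates. Their outer-loop theorem treats only $k=H$, under a per-state $\chi^2$ constraint. It gives convergence to a neighborhood of the optimum, assuming a probability floor, state coverage, and near-global inner solutions. The comparison that motivates the framework therefore remains open: with the trust region held fixed, is the exact objective provably faster, and by how much?

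Existing theory suggests that little is at stake. With prescribed step sizes, natural policy gradient (NPG) converges at a rate that is polynomial in the horizon and independent of the number of states \citep{agarwal2021theory,xiao2022convergence}. We show that such guarantees fail when the step size is set by a KL constraint, and that the exact objective restores and improves them.

The cause is a lag. When the likely states have small advantages, the KL budget permits a very long step. A truncated objective judges an early action by the \emph{old} behavior at a distant later state, so this long step leaves a large error in the log-odds. While later updates work off the error, other states may have to reverse their preferred action, and no update can pass through a reversal without exceeding the budget. We arrange exponentially many reversals. The exact objective has no lag, because it accounts for all downstream changes within the same update.

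\medskip\noindent\textbf{Contributions.} All results concern tabular policies and exact expectations.
\begin{enumerate}[label=\textbf{(\arabic*)}]
\item For the exact objective in a trajectory-level forward-KL trust region, we prove that the gap after $N$ updates is at most $e^{-N^2\delta/D}$ times the initial gap, where $D\le H\log|\cA|$ from a uniform start. No floor or coverage condition is needed. The resulting $\sqrt{H/\delta}$ scaling is optimal among Markov trust-region methods (Section~\ref{sec:exact}).
\item For every window $k<H$ and radius $\delta\le H/2$, we prove a lower bound of $w\,2^{H-k-2}$ updates on MDPs with $w+O(H)$ states. It holds for the trajectory-level and the expected per-state forward-KL constraints (Section~\ref{sec:windows}).
\item We prove a $2^{\Omega(H)}$ lower bound for softmax TRPO with line search, started from the uniform policy. One MDP works for every schedule of radii in an exponentially wide range (Section~\ref{sec:trpo}).
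\end{enumerate}
The upper bound is a short argument from known proximal-point identities. The lower bounds are the main new work. Together they show that the worst-case gain from removing surrogate bias is exponential.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Markov decision process.} We use a finite MDP with decision times $0,\dots,H-1$, transition kernel $p$, mean reward $r$, and at most $|\cA|$ actions per state. Time is part of the state, any discount is absorbed into $r$, and unreachable states are discarded. Policies are Markov. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value and advantage functions, $J(\pi)$ for the expected return, $p_\pi$ for the trajectory distribution, and $d^\pi(s)$ for the probability of visiting $s$. For an optimal policy $\pi^*$, the gap of the $n$th iterate is $\Delta_n:=J(\pi^*)-J(\pi_n)$.

\medskip\noindent\textbf{The $k$-step objective.} Following \citet{deshmukh2026ccrl}, we truncate per-decision importance sampling \citep{precup2000eligibility} to a window:
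\begin{equation}
J_k(\pi;\pi_n):=\E_{\pi_n}\Bigl[\,\sum_{t=0}^{H-1}
\Bigl(\prod_{t'=\max(0,t-k+1)}^{t}\frac{\pi(A_{t'}|S_{t'})}{\pi_n(A_{t'}|S_{t'})}\Bigr)A^{\pi_n}(S_t,A_t)\Bigr].
\label{eq:Jk}
\end{equation}
By the performance-difference lemma, $J_H(\pi;\pi_n)=J(\pi)-J(\pi_n)$ whenever $p_\pi\ll p_{\pi_n}$.

\medskip\noindent\textbf{Trust regions.} Put $\kl_s(\pi\|\mu):=\mathrm{KL}(\pi(\cdot|s)\|\mu(\cdot|s))$. The trajectory-level and expected per-state forward divergences are
\[
K(\pi\|\mu):=\mathrm{KL}(p_\pi\|p_\mu)=\sum_s d^\pi(s)\,\kl_s(\pi\|\mu),
\qquad
\bar K(\pi\|\mu):=\sum_s d^\mu(s)\,\kl_s(\pi\|\mu).
\]
Both sum over time, so a radius $\delta$ corresponds to $\delta/H$ per decision. Our main object is the iteration
\begin{equation}
\pi_{n+1}\in\argmax_\pi\bigl\{J_k(\pi;\pi_n):K(\pi\|\pi_n)\le\delta\bigr\}.
\label{eq:update}
\end{equation}
This is the $\alpha\to1$ endpoint of CCRL's trajectory-level $\alpha$-divergence program, stated in policy space. We call the case $k=H$ the \emph{exact update}. With $k=1$ and $\bar K$ in place of $K$, it is the constrained program behind advantage-weighted regression \citep{peng2019awr}.

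\medskip\noindent\textbf{Two-action states.} When the actions are $a=\pm1$, we use the \emph{logit}, \emph{mean action} and \emph{action gap}
\[
\theta(s):=\log\frac{\pi(+|s)}{\pi(-|s)},\qquad
\sigma(s):=\tanh\frac{\theta(s)}2,\qquad
G^\pi(s):=Q^\pi(s,+)-Q^\pi(s,-).
\]
A subscript $n$ refers to $\pi_n$, and $\sig(x):=1/(1+e^{-x})$.

\medskip\noindent\textbf{TRPO.} For tabular softmax policies the natural gradient is the advantage, up to a constant per state \citep{kakade2002npg,agarwal2021theory}. With at most two actions per state, the practical TRPO update of \citet{schulman2015trpo}, computed exactly and without damping, therefore has direction and proposed length
\begin{equation}
\theta_{n+1}=\theta_n+\eta_nG^{\pi_n},\qquad
\bar\eta_n:=\Bigl(\frac{2\delta_n}{\sum_s d^{\pi_n}(s)\,\pi_n(+|s)\,\pi_n(-|s)\,G^{\pi_n}(s)^2}\Bigr)^{1/2}.
\label{eq:trpo}
\end{equation}
The line search takes $\eta_n=\bar\eta_n$ if the result satisfies the reverse-KL constraint $K(\pi_n\|\pi_{n+1})\le\delta_n$. Otherwise it takes a shorter step that does, and we allow any rule for choosing it. Every positive step in this direction improves the surrogate, so TRPO's improvement test is always passed.

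\section{Convergence of the Exact Update}
\label{sec:exact}

\subsection{Solving the inner problem}

At $k=H$, problem~\eqref{eq:update} reduces to a search over one scalar. For a full-support policy $\mu$ and $\eta\ge0$, run the soft Bellman recursion \citep{ziebart2010causal} backward from $W=0$:
\begin{equation}
\begin{gathered}
W(s,a):=\eta\,r(s,a)+\sum_{s'}p(s'|s,a)W(s'),\qquad
W(s):=\log\sum_a\mu(a|s)e^{W(s,a)},\\
\mu_\eta(a|s):=\mu(a|s)\,e^{W(s,a)-W(s)}.
\end{gathered}
\label{eq:soft}
\end{equation}

\begin{lemma}[Global inner solution]
\label{lem:inner}
Let $\mu=\pi_n$ have full support. If $K(\mu_\eta\|\mu)=\delta$ for some $\eta>0$, then $\mu_\eta$ is the unique exact update. Otherwise every exact update is an optimal policy.
\end{lemma}

Thus the inner-solve gap in the analysis of \citet{deshmukh2026ccrl} can be taken to be zero for this trust region. \citet{levine2014learning} use the same reduction for linear-Gaussian control.

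\subsection{Outer-loop convergence}

Each update uses up part of the divergence from $\pi^*$ to the current policy. An update that closes only a small fraction of the gap uses a large part of it, so few updates can be slow.

\begin{theorem}[Convergence of the exact update]
\label{thm:exact}
Let $\pi_0$ have full support, let $\delta>0$, and suppose $D:=K(\pi^*\|\pi_0)>0$. For every $N\ge1$, the exact updates satisfy
\[
\Delta_N\;\le\;\Bigl(1-\frac{N\delta}{D}\Bigr)_+^{N}\Delta_0\;\le\;e^{-N^2\delta/D}\Delta_0 .
\]
If $\pi_0$ is uniform, then $\Delta_N\le\varepsilon\Delta_0$ once $N\ge\sqrt{H\log|\cA|\log(1/\varepsilon)/\delta}$.
\end{theorem}

The number of states does not appear. The next result shows that the rate is tight, and that it is out of reach for methods that follow the current advantage. We call a method \emph{advantage-following} if $A^{\pi_n}(s,a)<0$ implies $\pi_{n+1}(a|s)\le\pi_n(a|s)$. With two actions this includes policy iteration, conservative policy iteration, NPG with any step sizes, and~\eqref{eq:trpo}.

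\begin{proposition}[Tightness]
\label{prop:tight}
Each of the following holds on some two-action MDP with horizon $H\ge2$, returns in $[0,1]$, and uniform $\pi_0$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Every sequence of Markov policies with $K(\pi_{n+1}\|\pi_n)\le\delta$ needs at least $\sqrt{H/(8\delta)}$ updates to halve the gap.
\item If $L$ divides $H$ and $H/L\ge100\delta$, then at least $\frac1{10}\sqrt{HL/\delta}$ iterates of the exact update have $\Delta_n\ge2^{-L}\Delta_0/5$.
\item Every advantage-following method, with or without a trust region, has $\Delta_n\ge3/8$ for all $n\le(H-2)/\lceil\log_2(4H)\rceil$.
\end{enumerate}
\end{proposition}

Proofs for this section are in Appendix~\ref{app:exact}.

\section{Exponential Lower Bounds for Truncated Objectives}
\label{sec:lower}

\subsection{Every window shorter than the horizon}
\label{sec:windows}

The construction has three parts. A \emph{trigger} at the last time step is worth $0$ under the uniform policy and almost $1$ after one update. A \emph{gate}, at least $k$ steps earlier, should open if the trigger is worth more than $3/4$. Because the trigger lies outside its window, the gate responds to the average $x$ of the trigger's \emph{past} values, weighted by step length. After a very long first step we have $x=0$, and the gate stays shut until $x$ approaches $3/4$.

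The third part slows the growth of $x$. A decision state with large logits acts like an absolute value, so one time step can apply the tent map $T(x):=1-|2x-1|$. We stack $m=H-k-1$ such steps and compare $T^m(x)$ with $w$ thresholds. As $x$ moves from $0$ to $1/2$, these comparisons reverse about $w2^{m-1}$ times. The trust region stops the update at each reversal.

\begin{theorem}[Lower bound for every truncation]
\label{thm:windows}
Let $1\le k<H$ and $w\ge1$ be integers, and let $0<\delta\le H/2$. There is an MDP with horizon $H$, at most $w+7H$ states, at most two actions per state, and returns in $[-2,2]$, with the following property. Let $\pi_0$ be uniform, and let each $\pi_{n+1}$ be any global or local maximizer of $J_k(\,\cdot\,;\pi_n)$ subject to $K(\,\cdot\,\|\pi_n)\le\delta$. Then
\[
\Delta_N\ge\frac{\min\{\delta,1/2\}}{80}\qquad\text{for all }1\le N\le w\,2^{H-k-2}.
\]
The same holds with $\bar K$ in place of $K$.
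\end{theorem}

For $w=1$ and $k\le H/2$, the truncated objective takes exponentially many updates on an MDP of linear size, where Theorem~\ref{thm:exact} gives $O(\sqrt H)$ for fixed $\delta$. For $k=H-1$, the objective omits just one importance ratio from one term of~\eqref{eq:Jk}. The number of updates can then already grow linearly with the number of states. For rational $\delta$, the MDP has a description of polynomial bit length.

\subsection{TRPO}
\label{sec:trpo}

TRPO measures its proposed step with the Fisher matrix, which would detect the construction and prevent the long first step. We hide the construction behind a chain that the uniform policy rarely completes. The first update opens the chain. From then on the construction is visited often enough to bind the line search.

\begin{theorem}[TRPO can take exponential time]
\label{thm:trpo}
For every integer $m\ge1$ there is an MDP with horizon $H=34m+83$, at most $3H$ states, at most two actions per state, and returns in $[-2,2]$, with the following property. For every sequence of radii $\delta_n\in[2^{-m},2^m]$, TRPO~\eqref{eq:trpo} with line search, started from the uniform policy, has $\Delta_N\ge1/20$ for all $1\le N\le2^{m-1}$.
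\end{theorem}

No update in this run decreases the value of any state. Monotone improvement and exact natural gradients therefore do not imply a polynomial iteration bound. Both theorems are proved in Appendices~\ref{app:machine} and~\ref{app:lower}.

\subsection{Divergences of higher order}
\label{sec:alpha}

CCRL also varies the order of the divergence. For $\alpha>1$ its trajectory-level constraint is
\begin{equation}
p_\pi\ll p_{\pi_n},\qquad \E_{\pi_n}\bigl[(p_\pi/p_{\pi_n})^\alpha\bigr]\le1+\alpha(\alpha-1)\delta .
\label{eq:alpha}
\end{equation}
Without a probability floor, this constraint can remove an optimal action permanently.

\begin{proposition}[Loss of support for $\alpha>1$]
\label{prop:alpha}
Fix $\alpha>1$ and $\delta>0$. There is $c>0$ such that, for all sufficiently large $H$, some two-action MDP with returns in $[-1,1]$ has the following property. For every $k\le H$, iterated global maximization of $J_k$ under~\eqref{eq:alpha}, from the uniform policy and without a floor, has $\Delta_n\ge c$ for all $n\ge1$.
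\end{proposition}

The proof is in Appendix~\ref{app:alpha}. Combining it with Theorems~\ref{thm:exact} and~\ref{thm:windows} singles out one member of the family.

\begin{corollary}
\label{cor:unique}
Fix $\alpha\ge1$ and $\delta>0$, where $\alpha=1$ means forward KL, and let $H$ be sufficiently large. Consider the trajectory-level program with window $k\le H$, uniform initialization, global inner solutions, and no floor. On two-action MDPs, the number of updates needed for $\Delta_N\le\varepsilon\Delta_0$ is bounded independently of the MDP, for every $\varepsilon>0$, if and only if $k=H$ and $\alpha=1$.
\end{corollary}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Convergence of single-step methods.} Global convergence is known for NPG, policy mirror descent, and penalized forms of TRPO \citep{neu2017unified,shani2020adaptive,agarwal2021theory,xiao2022convergence,johnson2023optimal}, with recent analyses by \citet{nanda2026npg} and \citet{barua2026finite}. These works do not set the step through a hard KL constraint, so they are consistent with our lower bounds. Proposition~\ref{prop:tight}(iii) is a chain argument in the spirit of \citet{johnson2023optimal}. The closest exponential lower bound we know is that of \citet{li2023softmax} for ordinary softmax policy gradient, whose slowdown natural gradients remove.

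\medskip\noindent\textbf{Multi-step objectives.} Besides CCRL, importance-weighted multi-step objectives are studied by \citet{metelli2018pois} and \citet{yoon2026multistep}. \citet{deweese2026kstep} use multi-step gradients to escape local optima of restricted policy classes. Lookahead improves the contraction factor of policy iteration and mirror descent \citep{efroni2018beyond,protopapas2024lookahead}. We know of no earlier exponential separation between exact and truncated objectives in a common trust region.

\medskip\noindent\textbf{Sources of the techniques.} Iterated KL-regularized control and its convex geometry are developed by \citet{rawlik2012stochastic}, \citet{neu2017unified} and \citet{muller2024sharp}. Our upper bound applies the three-point identity of \citet{chen1993proximal} in that geometry, and parallels the ball-proximal analysis of \citet{gruntkowska2025ball}. Square-root step counts also arise in adaptive annealing \citep{stefankovic2009adaptive}. Our lower bounds belong to the tradition of long pivoting paths and central paths \citep{klee1972simplex,melekopoglou1994complexity,allamigeon2018log}. Composing tent maps to create oscillations is a standard device, used for example by \citet{telgarsky2016depth}. The new steps are to make truncation bias start such a path from the uniform policy, and to keep finite updates on it.

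\section{Conclusion}
\label{sec:conclusion}

In a trajectory-level forward-KL trust region, the exact tabular objective reaches any fixed relative accuracy in $O(1+\sqrt{H\log|\cA|/\delta})$ updates from the uniform policy. For $\delta\le H/2$, a window $k<H$ can need a number of updates exponential in $H-k$ and linear in the number of states. Softmax TRPO with line search can need exponentially many as well. These results give a worst-case justification for the full-horizon objective of CCRL.

\medskip\noindent\textbf{Limitations and open directions.} We count updates and assume exact expectations. The exact update responds to arbitrarily rare trajectories, and a KL constraint does not bound the variance of importance weights, so Theorem~\ref{thm:exact} is not a sample-complexity bound. The hard instances use exponentially small advantages and exponentially large logits. The exponential bounds do not cover clipping, probability floors, damping, or reverse-KL programs solved in policy space. It would be useful to find conditions under which the square-root rate survives sampling and function approximation.

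\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem[Abdolmaleki et~al.(2018)]{abdolmaleki2018mpo} A.~Abdolmaleki, J.~T. Springenberg, Y.~Tassa, R.~Munos, N.~Heess, and M.~Riedmiller. Maximum a posteriori policy optimisation. \emph{ICLR}, 2018.
\bibitem[Agarwal et~al.(2021)]{agarwal2021theory} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Allamigeon et~al.(2018)]{allamigeon2018log} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Applied Algebra and Geometry}, 2018.
\bibitem[Barua and Khodadadian(2026)]{barua2026finite} A.~Barua and S.~Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026.
\bibitem[Chen and Teboulle(1993)]{chen1993proximal} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optimization}, 1993.
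\bibitem[Deshmukh et~al.(2026)]{deshmukh2026ccrl} S.~Deshmukh, Y.~Chittepu, D.~Gupta, P.~Thomas, and S.~Niekum. Convex-concave reinforcement learning. arXiv:2610.09108, 2026.
\bibitem[DeWeese and Qu(2026)]{deweese2026kstep} A.~DeWeese and G.~Qu. Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. arXiv:2605.10909, 2026.
\bibitem[Efroni et~al.(2018)]{efroni2018beyond} Y.~Efroni, G.~Dalal, B.~Scherrer, and S.~Mannor. Beyond the one-step greedy approach in reinforcement learning. \emph{ICML}, 2018.
\bibitem[Gruntkowska et~al.(2025)]{gruntkowska2025ball} K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik. The ball-proximal (=``broximal'') point method: A new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.
\bibitem[Johnson et~al.(2023)]{johnson2023optimal} E.~Johnson, C.~Pike-Burke, and P.~Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. \emph{NeurIPS}, 2023.
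\bibitem[Kakade(2002)]{kakade2002npg} S.~Kakade. A natural policy gradient. \emph{NIPS 14}, 2002.
\bibitem[Kakade and Langford(2002)]{kakade2002cpi} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Klee and Minty(1972)]{klee1972simplex} V.~Klee and G.~Minty. How good is the simplex algorithm? \emph{Inequalities III}, 1972.
\bibitem[Levine and Abbeel(2014)]{levine2014learning} S.~Levine and P.~Abbeel. Learning neural network policies with guided policy search under unknown dynamics. \emph{NIPS}, 2014.
\bibitem[Li et~al.(2023)]{li2023softmax} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. Softmax policy gradient methods can take exponential time to converge. \emph{Mathematical Programming}, 2023.
\bibitem[Melekopoglou and Condon(1994)]{melekopoglou1994complexity} M.~Melekopoglou and A.~Condon. On the complexity of the policy improvement algorithm for Markov decision processes. \emph{ORSA J. Computing}, 1994.
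\bibitem[Metelli et~al.(2018)]{metelli2018pois} A.~M. Metelli, M.~Papini, F.~Faccio, and M.~Restelli. Policy optimization via importance sampling. \emph{NeurIPS}, 2018.
\bibitem[M\"uller and Cayci(2024)]{muller2024sharp} J.~M\"uller and S.~Cayci. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv:2406.04163, 2024.
\bibitem[Nanda and Chen(2026)]{nanda2026npg} P.~Nanda and Z.~Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.
\bibitem[Neu et~al.(2017)]{neu2017unified} G.~Neu, A.~Jonsson, and V.~G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
\bibitem[Peng et~al.(2019)]{peng2019awr} X.~B. Peng, A.~Kumar, G.~Zhang, and S.~Levine. Advantage-weighted regression: Simple and scalable off-policy reinforcement learning. arXiv:1910.00177, 2019.
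\bibitem[Precup et~al.(2000)]{precup2000eligibility} D.~Precup, R.~Sutton, and S.~Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.
\bibitem[Protopapas and Barakat(2024)]{protopapas2024lookahead} K.~Protopapas and A.~Barakat. Policy mirror descent with lookahead. \emph{NeurIPS}, 2024.
\bibitem[Rawlik et~al.(2012)]{rawlik2012stochastic} K.~Rawlik, M.~Toussaint, and S.~Vijayakumar. On stochastic optimal control and reinforcement learning by approximate inference. \emph{RSS}, 2012.
\bibitem[Schulman et~al.(2015)]{schulman2015trpo} J.~Schulman, S.~Levine, P.~Abbeel, M.~Jordan, and P.~Moritz. Trust region policy optimization. \emph{ICML}, 2015.
\bibitem[Shani et~al.(2020)]{shani2020adaptive} L.~Shani, Y.~Efroni, and S.~Mannor. Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs. \emph{AAAI}, 2020.
\bibitem[\v{S}tefankovi\v{c} et~al.(2009)]{stefankovic2009adaptive} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. \emph{J. ACM}, 2009.
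\bibitem[Telgarsky(2016)]{telgarsky2016depth} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Xiao(2022)]{xiao2022convergence} L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 2022.
\bibitem[Yoon et~al.(2026)]{yoon2026multistep} D.~Yoon, H.~Kang, J.~Lee, B.~Kim, G.~Shin, S.~Park, and M.~Oh. Multi-step likelihood-ratio correction for reinforcement learning with verifiable rewards. arXiv:2605.20865, 2026.
\bibitem[Ziebart et~al.(2010)]{ziebart2010causal} B.~Ziebart, J.~A. Bagnell, and A.~Dey. Modeling interaction via the principle of maximum causal entropy. \emph{ICML}, 2010.
\end{thebibliography}

\appendix

\bigskip\noindent\textbf{Appendix guide.}
\begin{itemize}[nosep]
\item Appendix~\ref{app:exact}: the inner solution, the convergence rate, and its tightness.
\item Appendix~\ref{app:machine}: the folding construction and the lemma shared by both lower bounds.
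\item Appendix~\ref{app:lower}: the lower bounds for truncated windows and for TRPO.
\item Appendix~\ref{app:alpha}: loss of support for $\alpha>1$.
\end{itemize}

\section{Proofs for the Exact Update}
\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:inner} (Global inner solution)}

\begin{proof}
By~\eqref{eq:soft}, $\log(\mu_\eta/\mu)(a|s)=W(s,a)-W(s)$. Sum this along a trajectory and take the expectation under any policy $\pi$. The $W$ terms telescope, leaving
\[
K(\pi\|\mu)-K(\pi\|\mu_\eta)=\eta J(\pi)-\E\,W(S_0).
\]
Subtracting the case $\pi=\mu_\eta$ gives the three-point identity
\begin{equation}
K(\pi\|\mu)=K(\pi\|\mu_\eta)+K(\mu_\eta\|\mu)+\eta\bigl(J(\pi)-J(\mu_\eta)\bigr).
\label{eq:three}
\end{equation}
Suppose $K(\mu_\eta\|\mu)=\delta$. Every feasible $\pi$ then has $\eta(J(\pi)-J(\mu_\eta))\le-K(\pi\|\mu_\eta)$. Hence $\mu_\eta$ is a maximizer, and any maximizer has the same trajectory distribution. Since $\mu_\eta$ visits every state, it is the only one.

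Otherwise, $K(\mu_\eta\|\mu)<\delta$ for all $\eta$, because this function is continuous and vanishes at $\eta=0$. Taking $\pi=\pi^*$ in~\eqref{eq:three} gives $J(\pi^*)-J(\mu_\eta)\le K(\pi^*\|\mu)/\eta\to0$. The maximum over the compact trust region is therefore $J(\pi^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (Convergence of the exact update)}

\begin{proof}
The current policy is always feasible, so $\Delta_n$ is nonincreasing. Assume $\Delta_N>0$. By Lemma~\ref{lem:inner} and induction, each of the first $N$ updates has the form $\pi_{n+1}=(\pi_n)_{\eta_n}$, has full support, and satisfies $K(\pi_{n+1}\|\pi_n)=\delta$.

Apply~\eqref{eq:three} with $\mu=\pi_n$. The choice $\pi=\pi_n$ gives $\eta_n(\Delta_n-\Delta_{n+1})\ge\delta$. Put $\lambda_n:=\Delta_{n+1}/\Delta_n\in(0,1)$. The choice $\pi=\pi^*$ then gives
\[
K(\pi^*\|\pi_n)-K(\pi^*\|\pi_{n+1})=\delta+\eta_n\Delta_{n+1}\ge\frac{\delta}{1-\lambda_n}.
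\]
Let $\bar\lambda$ be the mean of $\lambda_0,\dots,\lambda_{N-1}$. Summing and applying Jensen's inequality yields $D\ge N\delta/(1-\bar\lambda)$. By the arithmetic--geometric mean inequality,
\[
\Delta_N/\Delta_0=\prod_{n<N}\lambda_n\le\bar\lambda^N\le(1-N\delta/D)^N .
\]
For uniform $\pi_0$, each $\kl_s(\pi^*\|\pi_0)$ is at most $\log|\cA|$, so $D\le H\log|\cA|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight} (Tightness)}

\begin{proof}
\emph{(i)} Take one state per time, where $+$ pays $1/H$ and $-$ pays $0$. Then $J$ is the mean of the probabilities $p_t$ of action $+$. By Pinsker's inequality and Cauchy--Schwarz, an update satisfies
\[
\delta\ge2\sum_t(p_{n+1,t}-p_{n,t})^2\ge2H\bigl(J(\pi_{n+1})-J(\pi_n)\bigr)^2 .
\]
Halving the gap requires a total gain of $1/4$, which gives the bound.

\emph{(ii)} Split the same chain into $L$ groups of $M=H/L$ steps. In group $b\in\{1,\dots,L\}$, action $+$ pays $2^{-b}/M$. By~\eqref{eq:soft}, each suboptimal iterate plays $+$ in group $b$ with probability $\sig(2^{-b}t_n)$, for an increasing sequence $t_n$ with $t_0=0$. By Theorem~\ref{thm:exact}, these probabilities eventually equal $1$. By Pinsker's inequality, each update changes them by at most $\sqrt{\delta/(2M)}$.

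Since $\sig(2)-\sig(1)>0.149$, the number of iterates with $t_n\in(2^b,2^{b+1})$ is at least $0.149\sqrt{2M/\delta}-1\ge\frac1{10}\sqrt{M/\delta}$. These $L$ intervals are disjoint. Every such iterate has $\Delta_n\ge2^{-L}(1-\sig(2))\ge2^{-L}/9$, while $\Delta_0\le1/2$.

\emph{(iii)} Take a chain $s_0,\dots,s_{H-1}$. Stopping at $s_h$ pays $r_h:=\frac12-\frac h{2H}$ and nothing afterward. Continuing pays $0$, except that continuing at $s_{H-1}$ pays $1$. Let $\ell:=\lceil\log_2(4H)\rceil$.

We claim that $\pi_n$ continues with probability at most $1/2$ at every $s_h$ with $h<H-n\ell$. This holds for $n=0$. If it holds for $n$ and $h<H-(n+1)\ell$, then continuing from $s_h$ is worth at most $r_{h+1}+2^{-\ell}<r_h$. That action has negative advantage, so its probability does not increase. This proves the claim. For $n\le(H-2)/\ell$ it applies to $s_0$ and $s_1$, giving $J(\pi_n)\le\frac34\cdot\frac12+\frac14=\frac58$.
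\end{proof}

\section{The Folding Construction}
\label{app:machine}

\subsection{States, rewards, and transitions}

Fix integers $m\ge0$ and $w,k\ge1$, and a coupling $\kappa\in(0,1/8]$. Set
\[
N_\star:=w2^m,\qquad \xi:=10^{-4}N_\star^{-4},\qquad U:=3\cdot2^m,\qquad g_i:=\tfrac12(\kappa/2)^i .
\]
The construction occupies times $0,\dots,m+k$.

\medskip\noindent\textbf{Corridors.} A \emph{live} corridor and a \emph{dead} corridor each have one state at every time $1,\dots,m+k$. These states have a single action, which pays $0$ and moves along the corridor. The only exception is the last live state $\trig$, where action $a=\pm1$ pays $a$.

\medskip\noindent\textbf{Levels.} Level $i\in\{0,\dots,m\}$ is placed at time $m-i$, and its states have actions $a=\pm1$.
\begin{itemize}[itemsep=1pt]
\item A level $i<m$ has a \emph{reference} state $e_i$ and three \emph{threshold} states. These are the \emph{fold} $f_i$, with threshold $c=1/2$, and two \emph{guards}, with thresholds $c=1/2\pm6\xi$.
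\item Level $m$ has $w$ threshold states, with $c=j/(w+1)$ for $j=1,\dots,w$. We call them the \emph{top} states.
\item The gate $\gate$ is one more threshold state, with $c=3/4$. It counts as a state of level $0$, but it is placed at time $0$.
\end{itemize}

\noindent\textbf{Rewards.} In level $i$, action $a$ pays $-ag_ic/2$ at a threshold state and $ag_i/4$ at the reference state. Every return lies in $[-2,2]$.

\medskip\noindent\textbf{Transitions.} From a threshold state of level $0$, action $a$ enters the live corridor with probability $1/2+a/4$, and the dead corridor otherwise. From a threshold state of level $i\ge1$, it moves to $e_{i-1}$ with probability $1/4+a\kappa$, to $f_{i-1}$ with probability $1/4-a\kappa$, and to each guard of level $i-1$ with probability $1/4$. A reference state uses the same probabilities with $a$ replaced by $0$.

\begin{lemma}[Action gaps]
\label{lem:gaps}
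For a policy $\pi$ with mean actions $\sigma$, define
\begin{equation}
u_0:=\sigma(\trig),\qquad u_{i+1}:=\sigma(e_i)-\sigma(f_i)(2u_i-1)\quad(i<m).
\label{eq:u}
\end{equation}
Then $G^\pi(e_i)=g_i/2$, and $G^\pi(s)=g_i(u_i-c)$ at each threshold state $s$ of level $i$ with threshold $c$. Moreover $|u_i|\le U-2$.
\end{lemma}

\begin{proof}
The formulas for reference states and for level $0$ are immediate. The average of $Q^\pi$ over the two actions is the same at $e_i$ and $f_i$, and $V^\pi$ exceeds this average by $\sigma G^\pi/2$. Hence, by induction, $V^\pi(e_i)-V^\pi(f_i)=g_iu_{i+1}/4$. A threshold state of level $i+1$ therefore has gap $2\kappa g_iu_{i+1}/4-g_{i+1}c=g_{i+1}(u_{i+1}-c)$. Finally, $|u_0|\le1$ and $|u_{i+1}|+2\le2(|u_i|+2)$.
\end{proof}

\subsection{The gate stays shut}

A \emph{hybrid} of $\pi_n$ and $\pi_{n+1}$ is a policy that agrees with $\pi_n$ at $\trig$ and, on each pair $\{e_i,f_i\}$, agrees either with $\pi_n$ or with $\pi_{n+1}$.

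\begin{lemma}[Slow progress]
\label{lem:clock}
Let $B\ge2$, $\Lambda:=N_\star B/(g_m\xi^2)$ and $1\le N\le N_\star/2$. Let $\pi_0$ be uniform and let $\pi_1,\dots,\pi_N$ have full support. Suppose there are numbers $\eta_0\ge\Lambda$ and $\eta_1,\dots,\eta_{N-1}\ge0$ such that the following hold for every $n<N$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each level $i$ there is a hybrid $\tilde\pi_{n,i}$ of $\pi_n$ and $\pi_{n+1}$ such that, at all states $s$ of that level,
\[
\bigl|\theta_{n+1}(s)-\theta_n(s)-\eta_nG^{\tilde\pi_{n,i}}(s)\bigr|\le\xi g_i\eta_n+B .
\]
\item $\theta_{n+1}(\trig)\ge\theta_n(\trig)+\eta_n/2$.
\item If $n\ge1$, there is no threshold state at which $\theta_n$ and $\theta_{n+1}$ have opposite signs and both have magnitude at least $B$.
\end{enumerate}
Then $\theta_N(\gate)\le-B$ and $\pi_N(-|\gate)\,G^{\pi_N}(\gate)\ge1/10$.
\end{lemma}

\begin{proof}
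Let $\tilde u_{n,i}$ be the value of $u_i$ for the policy $\tilde\pi_{n,i}$. For $1\le n\le N$ put
\[
\beta_n:=\sum_{j<n}\eta_j,\qquad x_{n,i}:=\frac1{\beta_n}\sum_{j<n}\eta_j\tilde u_{j,i}.
\]
We show that $x_{n,i+1}$ stays close to $T(x_{n,i})$, and then that $x_{n,0}$ moves by at most $1/N_\star$ per update. The map $T(x)=1-|2x-1|$ is $2$-Lipschitz on the real line, fixes $0$, and preserves $[0,1]$.

\smallskip\emph{Step 1 (Saturation).} We have $\xi g_i\beta_n\ge N_\star B/\xi$. Summing (a) and using Lemma~\ref{lem:gaps}, a threshold state of level $i$ satisfies
\[
|\theta_n(s)-g_i\beta_n(x_{n,i}-c)|\le\xi g_i\beta_n+nB\le2\xi g_i\beta_n .
\]
Since $1-\tanh(t/2)\le2/t$ for $t>0$, it follows that
\begin{equation}
|x_{n,i}-c|\ge3\xi\ \Longrightarrow\
|\theta_n(s)|\ge B\ \text{ and }\ |\sigma_n(s)-\operatorname{sign}(x_{n,i}-c)|\le\xi .
\label{eq:sat}
\end{equation}
The same estimate gives $\sigma_n(e_i)\ge1-\xi$, and (b) gives $\sigma_n(\trig)\ge1-\xi$, for all $1\le n\le N$.

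For $1\le n<N$, let $I_{n,i}$ be the closed interval with endpoints $x_{n,i}$ and $x_{n+1,i}$. By (c) and~\eqref{eq:sat},
\begin{equation}
I_{n,i}\not\supseteq[c-3\xi,\,c+3\xi]\qquad\text{for every threshold $c$ of level $i$.}
\label{eq:nocross}
\end{equation}

\smallskip\emph{Step 2 (The first update).} We claim that every hybrid of $\pi_0$ and $\pi_1$ has $|u_i|\le(2^i-1)\xi$. For $i=0$ this holds because $\sigma_0(\trig)=0$. Suppose it holds for some $i<m$. Then $|x_{1,i}|\le1/4$, so $\sigma_1(f_i)\le-1+\xi$ by~\eqref{eq:sat}. A hybrid that uses $\pi_0$ on $\{e_i,f_i\}$ has $u_{i+1}=0$. One that uses $\pi_1$ has
\[
|u_{i+1}|\le|\sigma_1(e_i)+\sigma_1(f_i)|+2|u_i|\le\xi+2|u_i| .
\]
This proves the claim. In particular $x_{1,0}=0$ and $|x_{1,i}|\le2^i\xi$.

\smallskip\emph{Step 3 (Updates near a fold are short).} Fix $1\le n<N$. Call a level $i<m$ \emph{active} if $I_{n,i}$ meets $(1/2-3\xi,1/2+3\xi)$. If level $i$ is inactive, then $I_{n,i}$ lies on one side $\chi_i\in\{\pm1\}$ of $1/2$. By~\eqref{eq:sat}, both $\sigma_n(f_i)$ and $\sigma_{n+1}(f_i)$ are then within $\xi$ of $\chi_i$.

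Suppose levels $0,\dots,i-1$ are inactive. Define integers $z_0:=1$ and $z_{j+1}:=1-\chi_j(2z_j-1)$ for $j<i$. By~\eqref{eq:u}, every hybrid has $|u_0-z_0|\le\xi$ and $|u_{j+1}-z_{j+1}|\le2|u_j-z_j|+2U\xi$. Therefore
\begin{equation}
|\tilde u_{n,i}-z_i|\le2^i(1+2U)\xi\le U^2\xi .
\label{eq:integer}
\end{equation}

Now suppose some level is active, and let $i$ be the lowest one. Applying~\eqref{eq:nocross} to its two guards gives $I_{n,i}\subset(1/2-9\xi,1/2+9\xi)$. By~\eqref{eq:integer}, $\tilde u_{n,i}$ is within $U^2\xi\le10^{-3}$ of an integer, so $|\tilde u_{n,i}-x_{n,i}|\ge1/4$. The identity
\begin{equation}
x_{n+1,i}-x_{n,i}=\frac{\eta_n}{\beta_{n+1}}(\tilde u_{n,i}-x_{n,i}),
\label{eq:avg}
\end{equation}
which holds at every level, then shows that
\begin{equation}
\eta_n\le72\,\xi\beta_{n+1}\qquad\text{whenever some level is active.}
\label{eq:short}
\end{equation}

\smallskip\emph{Step 4 (Tracking the tent map).} For $i<m$ define
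\[
E_{n,i}:=\beta_n\bigl(x_{n,i+1}-T(x_{n,i})\bigr)=\beta_nx_{n,i+1}-\beta_n+|\beta_n(2x_{n,i}-1)| .
\]
Step 2 gives $|E_{1,i}|\le2^{i+2}\xi\eta_0\le U\xi\eta_0$. In an update with no active level,
\[
E_{n+1,i}-E_{n,i}=\eta_n\bigl(\tilde u_{n,i+1}-1+\chi_i(2\tilde u_{n,i}-1)\bigr),
\]
which has magnitude at most $3U^2\xi\eta_n$ by~\eqref{eq:integer}. In any other update the change has magnitude at most $3U\eta_n\le216\,U\xi\beta_{n+1}$, by Lemma~\ref{lem:gaps} and~\eqref{eq:short}. Summing these bounds and using $U\ge3$,
\begin{equation}
|x_{n,i+1}-T(x_{n,i})|\le(3U^2+216\,UN)\xi\le\zeta:=100\,U^2N_\star\xi\qquad(1\le n\le N).
\label{eq:track}
\end{equation}
Our choice of $\xi$ gives $4\zeta=0.36\cdot2^{-m}w^{-3}\le2^{-m}/(w(w+1))$.

\smallskip\emph{Step 5 (Counting updates).} Since $\tilde u_{n,0}=\sigma_n(\trig)\in[0,1]$, we have $x_{n,0}\in[0,1]$. By~\eqref{eq:track}, $x_{n,m}$ is within $2^m\zeta$ of $T^m(x_{n,0})\in[0,1]$. The top thresholds divide $[0,1]$ into intervals of length $1/(w+1)$. Thus~\eqref{eq:nocross} and $3\xi\le\zeta$ give
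\[
|I_{n,m}|\le\frac1{w+1}+2^{m+1}\zeta .
\]
If no level is active, then $T$ has constant slope $\pm2$ on each $I_{n,i}$ with $i<m$. By~\eqref{eq:track}, $|I_{n,i+1}|\ge2|I_{n,i}|-2\zeta$, and hence
\[
|I_{n,0}|\le2^{-m}|I_{n,m}|+2\zeta\le\frac{2^{-m}}{w+1}+4\zeta\le\frac1{N_\star}.
\]
If some level is active, then~\eqref{eq:avg} and~\eqref{eq:short} give $|I_{n,0}|\le72\xi\le1/N_\star$. Starting from $x_{1,0}=0$, we obtain $x_{N,0}\le1/2$.

The gate has threshold $3/4$, so~\eqref{eq:sat} gives $\theta_N(\gate)\le-B$ and $\pi_N(-|\gate)\ge1-\xi/2$. Finally, $G^{\pi_N}(\gate)=\frac12(\sigma_N(\trig)-\frac34)\ge\frac18-\frac\xi2$. The product of the last two bounds exceeds $1/10$.
\end{proof}

To verify condition (c) we use one elementary fact. If two logits have opposite signs and magnitudes at least $B\ge2$, then the KL divergence between their action distributions, in either direction, is at least
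\begin{equation}
B\tanh(B/2)\ge B/2 .
\label{eq:flipcost}
\end{equation}
The left side is the divergence for logits $\pm B$, and moving the logits apart increases it.

\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{Optimality conditions for the inner problem}

The inner problem may be non-convex, and its constraint need not be active in general. The next lemma handles both issues. We use coordinates $p_s:=\pi(+|s)$ at the two-action states and write $\partial_s$ for $\partial/\partial p_s$.

\begin{lemma}[A finite step length exists]
\label{lem:kkt}
Suppose there are at most two actions per state, every policy visits every two-action state with positive probability, and $\pi_n$ has full support. Let $C$ be $K(\,\cdot\,\|\pi_n)$ or $\bar K(\,\cdot\,\|\pi_n)$, and let $\pi$ be a local maximizer of $J_k$ subject to $C\le\delta$. Suppose that some state $s^*$ has $\partial_{s^*}J_k>0$ and $p_{s^*}<1$ at $\pi$. Then $C(\pi)=\delta$, the policy $\pi$ has full support, and $\nabla C=\eta\nabla J_k$ at $\pi$ for some $\eta\ge0$.
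\end{lemma}

\begin{proof}
The function $J_k$ is a polynomial that is affine in each coordinate. The function $C$ is continuous, and it is smooth in the coordinates that lie in $(0,1)$. Moving one coordinate a distance $t$ inward from $0$ or $1$ changes $C$ by $-d\,t\log(1/t)+O(t)$ for some $d>0$, which is negative for small $t$.

A small increase of $p_{s^*}$ improves the objective, so it must be infeasible. Hence $C(\pi)=\delta$, $p_{s^*}>0$, and $\eta:=\partial_{s^*}C/\partial_{s^*}J_k\ge0$.

Now vary another coordinate $p_s$, adjusting $p_{s^*}$ smoothly so that $J_k$ is unchanged. Near $\pi$, the value of $C$ cannot fall below $\delta$ on this curve, since a further small increase of $p_{s^*}$ would contradict local optimality. The boundary estimate therefore rules out $p_s\in\{0,1\}$. The derivative of $C$ along the curve must then vanish, which says that $\partial_sC=\eta\,\partial_sJ_k$.
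\end{proof}

\subsection{Proof of Theorem~\ref{thm:windows} (Every truncation)}

\begin{proof}
\emph{Step 1 (The MDP).} Use Appendix~\ref{app:machine} with $m=H-k-1$ and $\kappa=\xi/(32HU)$. Take $B=256\,wH^2$, and let $\Lambda$ be as in Lemma~\ref{lem:clock}. Add a separate chain of $H$ \emph{pace} states, one per time. At each of them, both actions advance along the chain, and action $a$ pays $a\rho/2$ with $\rho:=\delta/(H\Lambda)$.

Let $q:=\min\{\delta,1/2\}/8$. The initial distribution gives mass $q$ to the gate and mass $q/(wH)$ to each top state. The remaining mass, at least $7/8$, goes to the pace chain. There are at most $w+7H$ states, and all returns lie in $[-2,2]$.

Every policy visits every two-action state with probability at least $q/(8wH)$. Under either constraint, a feasible update therefore satisfies
\begin{equation}
\sum_s\kl_s(\pi_{n+1}\|\pi_n)\le8wH\delta/q\le64\,wH^2=B/4 .
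\label{eq:klsum}
\end{equation}
Together with~\eqref{eq:flipcost}, this gives condition (c) of Lemma~\ref{lem:clock}.

\smallskip\emph{Step 2 (Conditions (a) and (b)).} Suppose the conclusion of Lemma~\ref{lem:kkt} holds at $\pi=\pi_{n+1}$, with multiplier $\eta_n$. Write $d=d^\pi$ if $C=K$, and $d=d^{\pi_n}$ if $C=\bar K$. Differentiating the constraint gives
\[
\partial_sC=d(s)\bigl(\theta_{n+1}(s)-\theta_n(s)+b_s\bigr).
\]
For $\bar K$ we have $b_s=0$. For $K$, the number $b_s$ is the difference between the two actions in the expected sum of later $\kl$ terms. In both cases $|b_s|\le B$ by~\eqref{eq:klsum}.

Let $s$ be a state of level $i$, at time $h\le m$. Let $G_j$ be its action gap under the policy that follows $\pi$ at times $h+1,\dots,h+j$ and $\pi_n$ afterward, and put $G_{-1}:=0$. Telescoping the advantages shows that
\[
\E_\pi[A^{\pi_n}(S_{h+j},A_{h+j})\mid s,+]-\E_\pi[A^{\pi_n}(S_{h+j},A_{h+j})\mid s,-]=G_j-G_{j-1}.
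\]
Only the terms $t=h,\dots,h+k-1$ of~\eqref{eq:Jk} depend on $p_s$. Consequently,
\[
\partial_sJ_k=\sum_{j=0}^{k-1}d_j(s)\,(G_j-G_{j-1}),
\]
where $d_j(s)$ is the probability of visiting $s$ under the policy that switches from $\pi_n$ to $\pi$ at time $\max(0,h+j-k+1)$.

If $h=0$, the probability of visiting $s$ does not depend on the policy. If $h>0$, it lies between $(1/4-\kappa)q/H$ and $(1/4+\kappa)q/H$. Thus $|d_j(s)/d(s)-1|\le16\kappa$. Since $|G_j|\le g_iU$ by Lemma~\ref{lem:gaps},
\[
|\partial_sJ_k/d(s)-G_{k-1}|\le32\,k\kappa\,g_iU\le\xi g_i .
\]
The trigger is at time $m+k\ge h+k$, so $G_{k-1}$ is the action gap of a hybrid. One hybrid serves all states at the same time. The level-$0$ hybrid also serves the gate, because level-$0$ gaps depend only on the policy at the trigger. The equation $\partial_sC=\eta_n\partial_sJ_k$ now gives (a).

At the trigger, $b_s=0$ and the action gap is $2$. Its visitation probabilities under any two policies differ by a factor of at most $3$. Its logit therefore increases by at least $2\eta_n/3$, which gives (b).

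\smallskip\emph{Step 3 (The first step is long).} At every pace state, $\partial_sJ_k=d(s)\rho>0$. Not all pace states can have $p_s=1$ under $\pi_1$, because that would cost at least $\frac78H\log2>\delta$. Hence Lemma~\ref{lem:kkt} applies. The constraint is active, and each pace logit equals $\eta_0\rho$.

Relative to the uniform policy, each $\kl_s$ is at most $\log2$. A trajectory from the gate has at most two decisions, and one from a top state has at most $H$. The states outside the pace chain thus use at most $3q\log2\le\delta/2$ of the budget. A logit $\theta$ has divergence $\int_0^\theta t\,\sig'(t)\,dt\le\theta^2/8$ from the uniform distribution. It follows that $H(\eta_0\rho)^2/8\ge\delta/2$, and so $\eta_0\ge2\Lambda\sqrt{H/\delta}\ge\Lambda$.

\smallskip\emph{Step 4 (Induction).} Suppose the first $n$ updates satisfy the hypotheses of Lemma~\ref{lem:clock}, where $1\le n\le N_\star/2$. Then $\theta_n(\gate)\le-B$ and $G^{\pi_n}(\gate)>0$. The gate's window contains no other decision, so $\partial_{\gate}J_k=q\,G^{\pi_n}(\gate)>0$ at every candidate policy. Setting $p_{\gate}=1$ would give $\kl_{\gate}\ge B$, contrary to~\eqref{eq:klsum}. Lemma~\ref{lem:kkt} therefore applies with $s^*=\gate$, and Step 2 verifies (a) and (b) for the next update.

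Lemma~\ref{lem:clock} thus applies for every $1\le N\le N_\star/2=w2^{H-k-2}$. Changing $\pi_N$ to play $+$ at the gate increases the return by $q\,\pi_N(-|\gate)\,G^{\pi_N}(\gate)\ge q/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trpo} (TRPO)}

\begin{proof}
\emph{Step 1 (The MDP).} Use Appendix~\ref{app:machine} with $w=k=1$ and $\kappa=1/8$, shifted later in time by $\ell:=33m+81$ steps. The process starts at the first state of a chain $v_1,\dots,v_\ell$. Action $+$ pays $0$ and advances. From $v_\ell$ it leads to the gate or the top state, each with probability $1/2$. We denote this entry distribution by $v_{\ell+1}$. Action $-$ at $v_j$ pays $r_j$ and enters the dead corridor, which we extend back to time $1$. The horizon is $\ell+m+2=34m+83$, and there are at most $3H$ states.

Under the uniform policy, $V^{\pi_0}(v_{\ell+1})=0$. Choose $r_\ell,\dots,r_1$ in that order so that
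\[
G^{\pi_0}(v_j)=V^{\pi_0}(v_{j+1})-r_j=2^{j/4-\ell/2}.
\]
Then $|r_j|\le\sum_{i\le\ell}2^{i/4-\ell/2}<1$, so all returns lie in $[-2,2]$.

Take $B:=2^{3m+12}$. Here $N_\star=2^m$ and $g_m=2^{-4m-1}$, so $\Lambda=10^8\,2^{16m+13}\le2^{16m+40}$. Conditions (a) and (b) of Lemma~\ref{lem:clock} follow directly from~\eqref{eq:trpo}, with the hybrid $\pi_n$.

\smallskip\emph{Step 2 (The first step is long and is accepted).} Under $\pi_0$, the state $v_j$ has probability $2^{1-j}$, the chain is completed with probability $2^{-\ell}$, and every $u_i$ is zero. Hence
\[
\sum_sd^{\pi_0}(s)G^{\pi_0}(s)^2\le2^{-\ell}\Bigl(\sum_{j\ge1}2^{1-j/2}+4+g_0^2+\sum_{i\ge0}g_i^2\Bigr)\le10\cdot2^{-\ell}.
\]
The proposal therefore satisfies $\bar\eta_0^2\ge0.8\,\delta_02^\ell\ge2^{\ell-m-1}$, so $\bar\eta_0\ge2^{16m+40}\ge\Lambda$. The proposed policy has
\[
K(\pi_0\|\pi_1)=\sum_sd^{\pi_0}(s)\log\cosh\frac{\bar\eta_0G^{\pi_0}(s)}2\le\frac{\bar\eta_0^2}8\sum_sd^{\pi_0}(s)G^{\pi_0}(s)^2=\delta_0 .
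\]
The line search accepts it, and $\eta_0=\bar\eta_0$.

\smallskip\emph{Step 3 (The chain opens and stays open).} After the first update, $\theta_1(v_j)\ge2^{(j-2m-2)/4}$. Each of the first $2m+2$ states is passed with probability at least $1/2$. For the others, use $\sig(\theta)\ge\exp(-e^{-\theta})$ and $2^{i/4}\ge1+i/6$. The probability of passing all of them is at least
\[
\exp\Bigl(-\sum_{i\ge1}e^{-1-i/6}\Bigr)\ge e^{-6/e}\ge\frac1{16}.
\]
So $\pi_1$ completes the chain with probability at least $2^{-2m-6}$.

Each update moves every logit in the direction of its action gap. By the policy improvement theorem, no state value decreases. Thus $G^{\pi_n}(v_j)\ge G^{\pi_0}(v_j)>0$ for all $n$, and the chain logits never decrease. For $n\ge1$, the policy $\pi_n$ consequently visits each threshold state with probability at least $2^{-2m-6}\cdot\frac12\cdot\frac18=2^{-2m-10}$. By~\eqref{eq:flipcost}, a violation of (c) would give
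\[
K(\pi_n\|\pi_{n+1})\ge2^{-2m-10}B/2=2^{m+1}>\delta_n,
\]
which the line search excludes.

\smallskip\emph{Step 4 (The gap).} Lemma~\ref{lem:clock} applies for $1\le N\le2^{m-1}$. Since all chain gaps are positive, $J(\pi_N)\le V^{\pi_N}(v_{\ell+1})$. Change $\pi_N$ to play $+$ throughout the chain and at the gate. The new policy has return
\[
V^{\pi_N}(v_{\ell+1})+\tfrac12\,\pi_N(-|\gate)\,G^{\pi_N}(\gate)\ge J(\pi_N)+\tfrac1{20}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:alpha} (Loss of Support)}
\label{app:alpha}

\begin{proof}
Put $\delta':=\alpha(\alpha-1)\delta$ and $M:=H-1$. Choose $q\in(0,1/2]$ with $(1+2^\alpha q)^2\le1+\delta'$. All implicit constants below depend only on $\alpha$ and $\delta$.

\smallskip\emph{The MDP.} A chain has one state at each time $1,\dots,M$, where action $a=\pm1$ pays $a/M$ and advances. With probability $1-q$, the initial state has one action, which enters the chain. With probability $q$, it has two. Action $+$ enters the chain, and action $-$ pays $1/2$ and enters a dead corridor. Entering the chain pays $0$.

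Let $p$ be the candidate policy's probability of that initial $+$, and let $\sigma_t$ be its mean action at time $t$. At the first update,
\[
J_k=\frac q2\Bigl(\frac12-p\Bigr)+\frac1M\sum_{t=1}^M\omega_t\sigma_t,\qquad
\omega_t=\begin{cases}1-q+qp,&t<k,\\ 1-q/2,&t\ge k.\end{cases}
\]
Write $\phi(x):=\frac12\bigl((1+x)^\alpha+(1-x)^\alpha\bigr)$ and $F(\sigma):=\prod_t\phi(\sigma_t)\ge1$. The constraint~\eqref{eq:alpha} reads
\[
\Psi:=\Bigl(1-q+\frac q2(2p)^\alpha\Bigr)F(\sigma)+\frac q2(2-2p)^\alpha\le1+\delta',
\]
and $F/2\le\Psi\le(1+2^\alpha q)F$.

\smallskip\emph{Bounds at a maximizer.} There is $c_\alpha>0$ with $\phi(x)\ge1+c_\alpha x^2$ on $[-1,1]$. Feasibility therefore gives $\sum_t\sigma_t^2=O(1)$, and so $\bar\sigma:=M^{-1}\sum_t|\sigma_t|=O(M^{-1/2})$. For large $M$ some $\sigma_t$ is below $1$, and increasing it improves $J_k$. The constraint is thus active, which implies $F\ge\sqrt{1+\delta'}$.

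\smallskip\emph{An improving move.} Suppose $p>0$. The function $\lambda\mapsto F(\lambda\sigma)$ is convex on $[0,1]$, being a product of positive nondecreasing convex functions, and it equals $1$ at $\lambda=0$. Replacing $\sigma$ by $(1-\tau)\sigma$ therefore lowers $\Psi$ by at least $\tau(\sqrt{1+\delta'}-1)/2$. Lowering $p$ by $t$ raises $\Psi$ by at most $\alpha2^\alpha t$. For small $\tau$, the two moves together are feasible when $t=c'\tau$, where $c':=(\sqrt{1+\delta'}-1)/(\alpha2^{\alpha+1})$.

They change the objective by at least $qt/2-(t+\tau)\bar\sigma$. This is positive for large $M$, uniformly in $k$, which contradicts optimality. Hence $p=0$ after the first update. Absolute continuity keeps $p=0$ in all later updates. An optimal policy earns $1$ from that initial state, so $\Delta_n\ge q/2$ for every $n\ge1$.
\end{proof}

\end{document}
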